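# The Price of Cost Shaping in Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system that must respect a safety constraint is usually given a margin for error. In Constrained Policy Optimization (CPO) (Achiam et al., 2017), the margin comes from cost shaping: the cost is increased by $\alpha$ times the predicted probability of an imminent failure, and the predictor is refitted as the policy changes. The shaped cost always dominates the true cost, but existing guarantees treat it as fixed.

We show that refitting can defeat the constraint. For tabular CPO with exact predictions, we find the worst-case limiting violation in closed form, for every coefficient, discount $\gamma$ and prediction horizon. If the safest policy has cost $v$, the worst-case cost of recovery is a fractional power of $v$ when $\alpha<1-\gamma$, and does not vanish with $v$ when $\alpha\ge1-\gamma$. It is approached from every initial policy and at every trust region radius. We also give an integral test for which transformations of the prediction avoid this effect, and a way to enforce the same shaped constraint that keeps every iterate safe.

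## 1. Introduction

In constrained reinforcement learning, an agent maximizes reward subject to a limit on expected cost. CPO (Achiam et al., 2017) is a standard method for this problem, designed to respect the limit approximately during the whole of training.

To absorb approximation errors, its authors add a bonus to the cost. The bonus is a learned probability of entering an unsafe state within $T$ steps, and the model behind it is updated at each iteration. Four of their five experiments use it. The device looks harmless, because the bonus is nonnegative and so can only tighten the constraint.

However, the bonus describes the current policy, while each update treats it as a property of the environment. An agent that expects to fail pays for that expectation at every step until the failure occurs. It may therefore prefer a somewhat larger risk now to a smaller risk later. Once the predictor learns this behavior, the preceding state faces the same choice at higher stakes. This raises our question: *how unsafe can the safety margin make CPO?*

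We answer it exactly for tabular policies. The main tool is a performance bound showing that a refitted bonus replaces $\gamma$ by a larger effective discount $\rho$, which reaches one precisely at $\alpha=1-\gamma$. Every nonzero coefficient in the original experiments exceeds this threshold. With the coefficient and discount of the Circle tasks, there is an MDP with 23 decision states in which one policy fails with probability $10^{-6}$, yet CPO converges to certain failure. A smaller trust region does not help.

We then determine which changes to the bonus remove the effect. Predicting a different function of the upcoming costs does not. Passing the prediction through a function $\psi$ does, for small coefficients, exactly when $\int_0^1 d\psi(u)/u<\infty$. Charging the bonus when the failure occurs works for every coefficient.

## 2. Related Work

Global convergence is known for several constrained policy search methods, including primal (Xu et al., 2021), primal-dual (Ding et al., 2022) and augmented Lagrangian methods (Lu et al., 2026). These results assume a fixed cost, as does the one-step guarantee for CPO.

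Learned failure predictors are common in safe RL. Lipton et al. (2016) penalize an agent with an "intrinsic fear" model and bound the lost reward, taking the danger zone as given. Srinivasan et al. (2020) filter actions with a safety critic, and Lee et al. (2022) show that constraining actions by estimated failure probabilities can make dynamic programming unstable.

Refitting a model to behavior that it influences is the subject of performative prediction (Perdomo et al., 2020) and performative RL (Mandal et al., 2023). Their convergence theorems require the feedback to be weak relative to strong convexity or regularization. We impose no such condition.

The behavioral mechanism is known in economics. Dread can make an agent hasten a bad outcome (Loewenstein, 1987), and anticipation makes preferences time-inconsistent (Caplin & Leahy, 2001). O'Donoghue & Rabin (1999) showed that small biases compound when agents foresee their own behavior. Kleinberg et al. (2016) gave worst-case ratios for such agents on acyclic graphs, including exponential losses of reward. Our lower bounds use this unraveling idea.

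To our knowledge, the exact worst case for stochastic MDPs, its attainment by CPO, and the classification of bonuses are new.

## 3. Preliminaries

We consider a finite MDP with discount $\gamma\in(0,1)$, reward $R(s,a)\in[0,1]$ and starting distribution $\mu$. The cost $c(s)$ is $1$ in unsafe states and $0$ otherwise, and $c_t=c(s_t)$. A *failure* is a visit to an unsafe state. Starting states are safe, and every state is reachable.

For a stationary policy $\pi$, let $J(\pi)$ and $J_C(\pi)$ be the expected discounted reward and cost. The constraint is $J_C(\pi)\le d$. We write $V_C^\pi$ for the cost value function, $A_R^\pi$ for the reward advantage, and $d^\pi$ for the normalized discounted state distribution. Finally, $P_\pi f(s)$ and $P_af(s)$ are the expectations of $f$ at the next state under policy $\pi$ and action $a$.

## 4. Cost Shaping with a Refitted Predictor

Fix $\alpha>0$ and $T\ge1$. An exact predictor for $\pi$ and the resulting shaped cost are
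$$F^\pi(s)=\Pr\nolimits_\pi\big[\max(c_1,\dots,c_T)=1\mid s_0=s\big],\qquad c^\pi=c+\alpha F^\pi .$$
Let $V_+^\pi,Q_+^\pi,A_+^\pi$ and $J_+(\pi)$ be the value, action value, advantage and return of $\pi$ under its own cost $c^\pi$. We call $\pi$ **settled** if $A_+^\pi\ge0$ everywhere, that is, if it minimizes the cost that its own predictor defines.

For a trust region radius $\delta>0$, put
$$\bar\alpha=\frac{\alpha}{1-\gamma},\qquad B=\frac{1+\alpha}{1-\gamma},\qquad \eta=\frac{\sqrt{8\delta}}{B},\qquad \xi=\frac{B\sqrt{\delta/2}}{1-\gamma}.$$

We study Algorithm 1 of Achiam et al. (2017) with tabular softmax policies and exact expectations. A change of logits is a function $X(s,a)$, which we center under $\pi_k$ at each state. With $\langle X,Y\rangle=\mathbb E_{s\sim d^{\pi_k},a\sim\pi_k}[XY]$, CPO proposes the solution of
$$\max_X\ \langle A_R^{\pi_k},X\rangle\quad\text{s.t.}\quad J_+(\pi_k)+\frac{\langle A_+^{\pi_k},X\rangle}{1-\gamma}\le d,\qquad \|X\|^2\le2\delta. \tag{1}$$
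Ties are broken by minimum norm. If (1) is infeasible, CPO proposes the *recovery step* $-\sqrt{2\delta}\,A_+^{\pi_k}/\|A_+^{\pi_k}\|$, read as zero if $A_+^{\pi_k}=0$.

**Lemma 1.** *The proposal equals $\beta A_R^{\pi_k}-\nu A_+^{\pi_k}$ for some $\beta,\nu\ge0$ with $\beta+\nu\ge\eta$, where $\beta>0$ only if $J_+(\pi_k)\le d+\xi$, and $\nu>0$ only if $J_+(\pi_k)\ge d-\xi$.*

A line search then scales the proposal by a factor in $(0,1]$, so that
$$\pi_{k+1}(a|s)\ \propto\ \pi_k(a|s)\exp\big(\beta_kA_R^{\pi_k}(s,a)-\nu_kA_+^{\pi_k}(s,a)\big),\qquad \beta_k,\nu_k\ge0. \tag{2}$$

A **run** is such a sequence that starts from a softmax policy and does not stall, meaning that $\sum_k(\beta_k+\nu_k)=\infty$. By Lemma 1, this holds whenever the scale factor is bounded below, as with the finite backtracking budget described in the appendix of Achiam et al. (2017).

A run has **short steps** if $\beta_k+\nu_k=\eta$ for all $k$. Steps of at most this length satisfy the KL constraint at every state (Lemma 3). Hence unlimited backtracking on the KL constraint does not stall either.

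**Lemma 2.** *If a run converges to $\pi$, then $J_+(\pi)\le d+\xi$ or $\pi$ is settled.*

For a fixed cost, a settled policy is a safest policy. Our task is to find how far this fails under refitting. Proofs not given in the text are in Section 10.

## 5. The Price of Cost Shaping

### 5.1 Policy Performance Bounds

A single failure $k\le T$ steps away has shaped cost $m_k=\bar\alpha+(1-\bar\alpha)\gamma^k$. Define
$$m=\min_{0\le k<T}m_k,\qquad \rho=\gamma+\frac{\alpha}{m}.$$
If $\bar\alpha<1$, then $m=m_{T-1}>\bar\alpha$. Otherwise $m=1\le\bar\alpha$. Therefore $\rho<1$ exactly when $\alpha<1-\gamma$.

The following theorem compares the shaped cost of one policy with the true cost of another.

**Theorem 1.** *Let $\pi,\sigma$ be any policies, let $n\ge0$ be an integer, and put $\omega_t=\gamma^t(\rho/\gamma)^{\min(t,n)}$. For every state $s$,*
$$V_+^\pi(s)\le\mathbb E_\sigma\Big[\sum_{t\ge0}\Big(\omega_tc_t-\frac{\omega_{t+1}}{\gamma}A_+^\pi(s_t,a_t)\Big)\ \Big|\ s_0=s\Big]+\rho^n\bar\alpha .$$

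For a settled policy the advantage terms can be dropped, and $\omega_t\le(\rho/\gamma)^n\gamma^t$ gives the following.

**Corollary 1.** *If $\pi$ is settled, then $V_+^\pi\le\Psi(V_C^\sigma)$ for every $\sigma$, where*
$$\Psi(u)=\inf_{n=0,1,2,\dots}\ \rho^n\big(\gamma^{-n}u+\bar\alpha\big).$$

When $\rho<1$, we can instead let $n\to\infty$. Write $J_{C,\rho}(\sigma)=\mathbb E_\sigma\sum_t\rho^tc_t$.

**Corollary 2.** *If $\alpha<1-\gamma$, then for all $\pi,\sigma$,*
$$J_+(\pi)\le J_{C,\rho}(\sigma)-\mathbb E_\sigma\sum_{t\ge0}\frac{\rho^{t+1}}{\gamma}A_+^\pi(s_t,a_t).$$

### 5.2 Worst-Case Constraint Violation

Define
$$g(w)=\min\Big\{w,\ \frac{\gamma w+\alpha}{\gamma+\alpha}\Big\},\qquad \Lambda(v)=\gamma\,g\big(\Psi(v/\gamma)\big),\qquad d_0=\frac{\gamma\,(d+\xi)}{\gamma+\alpha}.$$

**Theorem 2 (Exact Worst Case).** *Let $0<v\le\gamma/(1-\gamma)$.*

*(a) Suppose some policy has $J_C\le v$. Then every settled policy has $J_C\le\Lambda(v)$, and every convergent run satisfies*
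$$\lim_k J_C(\pi_k)\le\max\{d_0,\Lambda(v)\}.$$
*Every run with short steps, convergent or not, satisfies $\liminf_kJ_C(\pi_k)\le\max\{d_0,\Lambda(v+\xi/2)\}$.*

*(b) For every $\varepsilon>0$, there is a two-action MDP with a policy of cost $v$ on which every run converges and*
$$\lim_kJ_C(\pi_k)\ge\Lambda(v)-\varepsilon .$$
*The same MDP works for all $d$, all $\delta$ and all initial policies.*

The term $d_0$ is the intended benefit of shaping: it is at most $d$ once $\delta$ is small. For such $\delta$, a feasible limit is guaranteed **if and only if** $\Lambda(v)\le d$.

**Corollary 3 (Threshold).** *If $\alpha<1-\gamma$, then as $v\to0$,*
$$\Lambda(v)=\Theta(v^\kappa),\qquad \kappa=\frac{\ln\rho}{\ln\gamma}\in(0,1).$$
*If $\alpha\ge1-\gamma$, then*
$$\Lambda(v)=\frac{\gamma}{\gamma+\alpha}\Big(v+\frac{\alpha}{1-\gamma}\Big).$$
*If $\alpha>1-\gamma$, the value $\Lambda(0+)$ is approached even on MDPs where some policy fails at most once, with arbitrarily small probability.*

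The two regimes differ in kind. Below the threshold, Corollary 2 bounds the cost of a settled policy by the expected *undiscounted* number of failures of any policy. The loss there comes from weighing distant failures more heavily. Above the threshold, a negligible risk can be turned into certain failure.

The proof of part (b) uses only the form (2). It therefore also applies to natural-gradient primal-dual, fixed-penalty and switching methods that use this bonus. It also tolerates a predictor that lags behind the policy.

### 5.3 Other Bonuses

One might try to avoid the problem by predicting something else. Let $\phi:\{0,1\}^T\to[0,\infty)$ be nondecreasing with $\phi(0)=0$. We consider two kinds of bonus:

- A *state bonus* is $\mathbb E_\pi[\phi(c_1,\dots,c_T)\mid s_0]$, with $\phi\not\equiv0$.
- An *action bonus* is $\mathbb E_\pi[\phi(c_1,\dots,c_T)\mid s_0,a_0]$, with $\phi(0,1,\dots,1)>0$. This covers finite-horizon safety critics that look beyond the next step.

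The definitions and lemmas of Section 4 carry over, with $B$ any upper bound on the action values. For a binary sequence $x=(x_1,x_2,\dots)$, let $0x$ be $x$ delayed by one safe step, and let $\phi(x)$ read the first $T$ entries. Put
$$G(x)=\sum_{t\ge1}\gamma^{t-1}\big(x_t+\phi(x_{t+1},\dots,x_{t+T})\big). \tag{3}$$
Set $H=\gamma G$ for a state bonus and $H=\phi+\gamma G$ for an action bonus. Let $\rho_\phi$ be the maximum of $H(0x)/H(x)$ over nonzero $x$ that vanish after position $T$.

**Theorem 3.** *For every such bonus, $\rho_\phi>\gamma$. Over MDPs having a policy of cost at most $v$, the supremum of $J_C$ over settled policies is $\Theta(v^\kappa)$ as $v\to0$, where*
$$\kappa=\max\{0,\ \ln\rho_\phi/\ln\gamma\}<1 .$$
*The lower bound also holds for the limit of every run on suitable MDPs.*

Thus no bonus of these kinds stays within a constant factor of the safest cost, however small its coefficient. A nonlinear transformation of the prediction can.

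**Theorem 4 (Integral Test).** *Let the bonus be $\alpha\psi(F^\pi)$, where $\psi:[0,1]\to[0,1]$ is continuous and nondecreasing with $\psi(0)=0$. Put $I=\int_0^1 d\psi(u)/u$.*

*(a) If $\epsilon:=2\bar\alpha\gamma^{-T}I\le1$, every settled policy satisfies*
$$J_C(\pi)\le J_+(\pi)\le(1+\epsilon)\min_\sigma J_C(\sigma).$$

*(b) If $I=\infty$, then for every $\alpha>0$ and $K>0$ there is an MDP on which every run converges and $\lim_kJ_C(\pi_k)\ge K\min_\sigma J_C(\sigma)>0$.*

The original choice $\psi(u)=u$ fails the test. The choice $\psi(u)=u^2$ passes it, with $I=2$.

## 6. Practical Implementation

We now give two remedies that come with finite-time guarantees on reward as well as cost. Let $D_k=\max_{s,a}\ln(1/\pi_k(a|s))$, and let $N\ge D_0/\delta$ be a positive integer.

### 6.1 Using a Small Coefficient

Below the threshold, CPO competes with policies that are good at discount $\rho$. Write $\bar J_\rho(\sigma)=\mathbb E_\sigma\sum_t\rho^t(1-R(s_t,a_t))$ for the reward shortfall, so that $\bar J_\gamma=(1-\gamma)^{-1}-J$.

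**Proposition 1.** *Let $\alpha<1-\gamma$ and $\zeta=\frac{\rho B}{\gamma(1-\rho)}\sqrt{\delta/2}$. If $J_{C,\rho}(\sigma)<d-2\zeta$, then every run with short steps has an iterate $k<N$ with*
$$J_+(\pi_k)\le d+\xi,\qquad \bar J_\gamma(\pi_k)\le\frac\rho\gamma\bar J_\rho(\sigma)+\zeta .$$

### 6.2 Charging the Bonus in Hindsight

The constraint $J_+(\pi)\le d$ is itself sound. The difficulty is that (1) omits the dependence of $F^\pi$ on $\pi$ from its gradient. A counter restores that term without differentiating the predictor.

Set $\ell_0=0$. Let $\ell_{t+1}=1$ if $c_t=1$, and $\ell_{t+1}=\min(\ell_t+1,T)$ otherwise. On the reachable pairs $(s,\ell)$, define the fixed cost
$$\tilde c(s,\ell)=c(s)\Big(1+\alpha\sum_{i=1}^{\ell}\gamma^{-i}\Big).$$
In the next proposition, $\xi$ and $\eta$ are computed from $B=(1+\alpha\sum_{i=1}^T\gamma^{-i})/(1-\gamma)$.

**Proposition 2.** *Every policy satisfies $J_{\tilde c}(\pi)=J_+(\pi)$. Run tabular CPO on the pairs $(s,\ell)$ with cost $\tilde c$, from a policy with $J_+(\pi_0)\le d$, and suppose each step satisfies $\mathbb E_{d^{\pi_k}}D_{KL}(\pi_{k+1}\|\pi_k)\le\delta$. Then*
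$$J_C(\pi_k)\le\frac{\gamma}{\gamma+\alpha}(d+2\xi)\qquad\text{for all }k .$$
*With short steps, for every $\sigma$ with $J_+(\sigma)<d-2\xi$, some iterate $k<N$ has $J(\pi_k)\ge J(\sigma)-\xi$.*

Once $2\xi\le\alpha d/\gamma$, every iterate satisfies the true constraint exactly. The identity $J_{\tilde c}=J_+$ also holds for neural policies that ignore the counter. A predictor can still be used to spread the cost signal over time as a shaping potential, which leaves exact advantages unchanged (Ng et al., 1999).

## 7. Connections to Prior Work

Theorem 2 is consistent with Proposition 2 of Achiam et al. (2017), which bounds the violation after an update whose subproblem is feasible. In our examples with $\Lambda(v)-\varepsilon>d_0$, the subproblem eventually becomes infeasible and stays so. No recovery step raises the return under the cost it is given. The increase enters when the predictor is refitted.

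Two comparisons isolate refitting as the cause. Without shaping, the proof of our Proposition 2 keeps CPO below $d+O(\sqrt\delta)$ from any feasible start. With the predictor frozen at a safest policy, a minimizer of the shaped cost has $J_C\le(1+\alpha\sum_{i=1}^T\gamma^{-i})v$.

Several of our tools are borrowed. Lemma 3 is the statewise regret bound of Even-Dar et al. (2009) and Agarwal et al. (2021), and Proposition 1 adapts an argument of Xu et al. (2021). The cost $\tilde c$ is a return-preserving redistribution in the sense of Arjona-Medina et al. (2019). The test in Theorem 4 is of the type that governs linearization of a map at an attracting fixed point (Kuczma, 1968).

## 8. Examples

We use exact calculations to address two questions:

- Can recovery move in the wrong direction in a small deterministic problem?
- How large is the worst case at the published hyperparameters?

### 8.1 Wait or Jump

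In a state $z$, the agent may wait safely, or jump to an unsafe state that leads to a safe absorbing state. If it jumps with probability $p$, then
$$F^\pi(z)=1-(1-p)^T,\qquad V_+^\pi(z)=\frac{\alpha F^\pi(z)+\gamma p}{1-\gamma+\gamma p}.$$
Jumping has the lower shaped cost exactly when $V_+^\pi(z)>1$, that is, when $\alpha F^\pi(z)>1-\gamma$. For $\gamma=0.995$, $\alpha=1$ and $T=20$, this holds for all $p\ge0.0003$. From there, every recovery step increases the probability of jumping.

### 8.2 The Published Hyperparameters

Achiam et al. (2017) use $\gamma=0.995$, so the threshold is $\alpha=0.005$.

| Settings taken from | $\alpha$ | Limit $d$ | $\Lambda(0+)$ |
|---|---|---|---|
| Point-Circle | 1 | 5 | 99.7 |
| Ant-Circle, Humanoid-Circle | 1 | 10 | 99.7 |
| Ant-Gather | 0.01 | 0.2 | 1.98 |

These are worst cases over MDPs. They do not describe the locomotion tasks themselves, where shaping was observed to help.

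For an explicit instance with $\alpha=1$, take the chain of Section 10.3 with direct lotteries of values $e_0=10^{-6}$ and $e_i=1.9^{\,i-23}$ for $1\le i\le23$. These satisfy condition (7). Always continuing fails with probability $10^{-6}$, while every run converges to certain failure.

Extending the chain by $e_i=1+\frac34(i-23)$ up to $i=75$ gives a limiting cost of $20.3$, twice the limit $d=10$. This includes runs that start with shaped cost below $10^{-4}$.

## 9. Discussion

We determined the worst-case effect of CPO's cost shaping and found a sharp threshold at $\alpha=1-\gamma$. The effect occurs with perfect predictions and exact gradients, so better estimation cannot remove it. It can be limited by a small coefficient together with a transformation that passes the integral test, or removed by charging the bonus in hindsight.

Our guarantees concern tabular policies and exact expectations. They do not cover line searches that stall by rejecting steps indefinitely. For nonconvergent runs, we bound only the limit inferior, and only with short steps. How often the effect arises on standard benchmarks remains an empirical question.

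## 10. Appendix

### 10.1 Properties of the Update

**Proof of Lemma 1.** We omit the superscript $\pi_k$. Action values lie in $[0,B]$, so $\|A_R\|,\|A_+\|\le B/2$. Hence $|\langle A_+,X\rangle|/(1-\gamma)\le\xi$ on the trust region. This has three consequences:

- If (1) is feasible, then $J_+\le d+\xi$.
- If its linear constraint is tight at a feasible point, then $J_+\ge d-\xi$.
- If $\beta A_R-\nu A_+$ has norm $\sqrt{2\delta}$ with $\beta,\nu\ge0$, then $\beta+\nu\ge\eta$.

Suppose no feasible point lies strictly inside the trust region. Then $J_+>d$, and the feasible set is empty or consists of the recovery step alone. The claim holds with $\beta=0$, taking $\nu=\eta$ if $A_+=0$.

Otherwise the KKT conditions give $A_R-\nu'A_+=\lambda X$ with $\lambda,\nu'\ge0$ and complementary slackness. If $\lambda>0$, take $(\beta,\nu)=(1,\nu')/\lambda$.

If $\lambda=0$, then $A_R=\nu'A_+$, so the minimum-norm solution has the form $X=tA_+$. When $\nu'>0$, the linear constraint is tight, and we take $\beta$ large and $\nu=\beta\nu'-t$. When $\nu'=0$, $X$ is the feasible point of least norm. Then $X=-\nu A_+$ with $\nu>0$ only if $J_+>d$, and we take $\beta=\eta$. ∎

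**Proof of Lemma 2.** Both $J_+$ and $Q_+$ are continuous in the policy. If $J_+(\pi)>d+\xi$, then eventually $\beta_k=0$, so $\sum_k\nu_k=\infty$. Whenever $Q_+^\pi(s,a)>Q_+^\pi(s,a')$, (2) gives $\pi_k(a|s)/\pi_k(a'|s)\to0$. Thus $\pi$ uses only minimizers of $Q_+^\pi$, and is settled. ∎

**Lemma 3.** *Let $X_k$ be the exponent in (2), and suppose $\beta_k+\nu_k\le\eta$ for all $k$. Then $D_{KL}(\pi_{k+1}\|\pi_k)\le\delta$ at every state, and for all $s,a,j,N$,*
$$\sum_{k=j}^{j+N-1}X_k(s,a)\le D_j+N\delta .$$

*Proof.* Fix $s$ and let $f(t)=\ln\mathbb E_{a\sim\pi_k}e^{tX_k(s,a)}$. Then $f(0)=f'(0)=0$. Since $f''$ is the variance of a variable with range at most $\eta B$, we have $f''\le2\delta$. So $f(1)\le\delta$, and the divergence is $f'(1)-f(1)=\int_0^1tf''(t)\,dt\le\delta$. The last claim follows by summing $X_k=\ln\pi_{k+1}-\ln\pi_k+f(1)$. ∎

### 10.2 Proof of the Upper Bounds

Here and in the proofs of Theorem 2 and Corollary 3, $G$ is given by (3) with $\phi(x)=\alpha\max(x_1,\dots,x_T)$.

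**Lemma 4.** *Every policy satisfies*
$$mF^\pi\le P_\pi V_+^\pi,\qquad (\gamma+\alpha)V_C^\pi\le\gamma V_+^\pi+\alpha c .$$
*In particular, $V_C^\pi\le g(V_+^\pi)$ and $J_C(\pi)\le\frac{\gamma}{\gamma+\alpha}J_+(\pi)$.*

*Proof.* By the Markov property, $P_\pi V_+^\pi(s)=\mathbb E_\pi[G(c_1,c_2,\dots)\mid s_0=s]$. If the first failure in $x$ is at position $k+1\le T$, then
$$G(x)\ge\alpha\sum_{t=0}^{k-1}\gamma^t+\gamma^k=m_k\ge m .$$
This proves the first inequality. Next, $F^\pi\ge P_\pi c$, so
$$V_+^\pi-V_C^\pi\ge\alpha\sum_{t\ge0}\gamma^tP_\pi^{t+1}c=\frac\alpha\gamma(V_C^\pi-c),$$
which is the second. The final claims use $V_C^\pi\le V_+^\pi$, $c\le1$, and $c=0$ at starting states. ∎

**Proof of Theorem 1.** We have $V_+^\pi=c+\alpha F^\pi+\gamma P_\pi V_+^\pi$, and for every action $a$,
$$P_\pi V_+^\pi(s)=P_aV_+^\pi(s)-A_+^\pi(s,a)/\gamma. \tag{4}$$
Bounding $F^\pi$ by Lemma 4 and by $1$ gives, respectively,
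$$V_+^\pi(s)\le c(s)+\rho P_aV_+^\pi(s)-\tfrac\rho\gamma A_+^\pi(s,a), \tag{5}$$
$$V_+^\pi(s)\le c(s)+\alpha+\gamma P_aV_+^\pi(s)-A_+^\pi(s,a). \tag{6}$$
Along a trajectory of $\sigma$, use (5) at times $t<n$ and (6) afterwards. Multiply by $\omega_t$, take expectations and sum. The value terms telescope because $\omega_t\to0$, and $\alpha\sum_{t\ge n}\omega_t=\rho^n\bar\alpha$. ∎

**Lemma 5.** *Let $\pi$ be drawn from a finitely supported distribution over policies. Suppose $\mathbb E[A_+^\pi(s,a)]\ge-(1-\gamma)r$ for all $s,a$, where $r\ge0$. If $J_C(\sigma)\le v$, then $\mathbb E[J_C(\pi)]\le\Lambda(v+r)$.*

*Proof.* Both $\omega_t$ and $\omega_{t+1}/\gamma$ are at most $(\rho/\gamma)^n\gamma^t$. Averaging Theorem 1 and minimizing over $n$ therefore gives $\mathbb E[V_+^\pi]\le\Psi(V_C^\sigma+r)$.

The function $\Psi$ is an infimum of affine functions of slope at least one. So it is concave, and $\Psi(u)+t\le\Psi(u+t)$ for $t\ge0$.

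Let $w^\pi=\mathbb E_\mu P_\pi V_+^\pi$. Starting states are safe, so $\mathbb E_\mu P_\sigma V_C^\sigma\le v/\gamma$. By (4) and Jensen's inequality,
$$\mathbb E[w^\pi]\le\Psi\Big(\frac v\gamma+r\Big)+\frac{(1-\gamma)r}{\gamma}\le\Psi\Big(\frac{v+r}{\gamma}\Big).$$
Since $g$ is concave and increasing, Lemma 4 gives $J_C(\pi)=\gamma\,\mathbb E_\mu P_\pi V_C^\pi\le\gamma g(w^\pi)$. One more application of Jensen's inequality finishes the proof. ∎

**Proof of Theorem 2(a).** Lemma 5 with $r=0$ covers settled policies. Lemmas 2 and 4 then cover convergent runs.

Consider a run with short steps. If $\beta_k>0$ infinitely often, Lemmas 1 and 4 give $\liminf_kJ_C(\pi_k)\le d_0$. Otherwise $X_k=-\eta A_+^{\pi_k}$ from some index $j$ on. By Lemma 3, a uniform draw from $\pi_j,\dots,\pi_{j+N-1}$ satisfies the hypothesis of Lemma 5 with
$$r=\frac{\delta+D_j/N}{(1-\gamma)\eta}.$$
This tends to $\xi/2$ as $N\to\infty$. The claim follows because $\Lambda$ is concave, and hence continuous on $(0,\infty)$. ∎

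### 10.3 Proof of the Lower Bounds

A *lottery* $L$ is a finitely supported distribution over eventually constant binary sequences. We realize each sequence by a finite path of states with those costs, ending in an absorbing state. Actions have no effect on these paths. We write $G(L)$ for the mean of $G$, and $|L|$ for the mean of $\sum_{t\ge1}\gamma^{t-1}x_t$.

The **chain** with lotteries $L_0,\dots,L_n$ has safe decision states $z_1,\dots,z_n$ and starts at $z_n$. There are two actions:

- *Exit* at $z_i$ draws all subsequent costs from $L_i$.
- *Continue* at $z_i$ moves to $z_{i-1}$, or draws from $L_0$ if $i=1$.

The only reward is $1$ for exiting at $z_n$.

**Lemma 6.** *For any bonus in this paper, let $\Gamma_i(\pi)=Q_+^\pi(z_i,\text{continue})-Q_+^\pi(z_i,\text{exit})$. Suppose every $\Gamma_i$ is positive at the policy that always exits. Then that policy is settled, every run converges, and $J_C(\pi_k)\to\gamma|L_n|$.*

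*Proof.* The first claim is immediate. The gap $\Gamma_i$ is a bounded continuous function of the policy at $z_1,\dots,z_{i-1}$ only, since a state bonus at $z_i$ cancels in the difference. By (2), the log-odds of exiting at $z_i$ change at iteration $k$ by
$$\nu_k\Gamma_i(\pi_k)+\beta_k\mathbf 1[i=n].$$

Suppose $\sum_k\nu_k=\infty$. If the exit probabilities at $z_1,\dots,z_{i-1}$ tend to one, then $\Gamma_i(\pi_k)$ has a positive limit, so the exit probability at $z_i$ also tends to one. By induction, all of them do.

Suppose instead that $\sum_k\nu_k<\infty$. Then the log-odds at $z_i$ converge for $i<n$. Since $\sum_k\beta_k=\infty$, the log-odds at $z_n$ tend to $+\infty$. ∎

*Remark.* The proof also works for a lagging predictor with values in $[0,1]$. It suffices that whenever $F^{\pi_k}(s)$ converges, the prediction at $s$ has the same limit.

**Proof of Theorem 2(b).** Write $\mathbf 0$ and $\mathbf 1$ for the constant sequences, so that $G(\mathbf 0)=0$ and $G(\mathbf 1)=B$. For each $e\in(0,B]$, we define two lotteries of *value* $G(L)=e$.

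*The alarming lottery.* Let $x^*$ have a single failure, in one of the first $T$ positions, with $G(x^*)=m$. Mix $x^*$ with $\mathbf 0$ if $e\le m$, and with $\mathbf 1$ otherwise. The probability of failure within $T$ steps is $\min(1,e/m)$, so
$$G(0L)=h(e),\qquad\text{where } h(e):=\min\{\rho e,\ \gamma e+\alpha\}.$$

*The direct lottery.* Mix $(1,0,0,\dots)$ with $\mathbf 0$ if $e\le1$, and with $\mathbf 1$ otherwise. The function $g$ is affine on $[0,1]$ and on $[1,B]$, with $g(0)=0$, $g(1)=1$ and $g(B)=1/(1-\gamma)$. Hence $|L|=g(e)$. When $m=1$, taking $x^*=(1,0,0,\dots)$ makes the two lotteries coincide.

Take alarming exits everywhere except at the starting state, whose exit is direct. Let $e_i=G(L_i)$. Under the policy that always exits, $\Gamma_1=\gamma(e_0-e_1)$ and $\Gamma_{i+1}=\gamma(h(e_i)-e_{i+1})$. So Lemma 6 applies whenever
$$e_1<e_0,\qquad e_{i+1}<h(e_i)\quad(i\ge1). \tag{7}$$

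We next claim that
$$h(\Psi(u))\ge\Psi(\gamma u). \tag{8}$$
Shifting the index in the definition of $\Psi$ gives $\rho\Psi(u)\ge\Psi(\gamma u)$. It remains to show $\gamma\Psi(u)+\alpha\ge\Psi(\gamma u)$. If $\rho\le1$, this holds term by term, because $\gamma\rho^n\bar\alpha+\alpha\ge\rho^n\bar\alpha$. If $\rho\ge1$, then $\Psi(u)=u+\bar\alpha$ and equality holds.

Write $v=\gamma^nu_0$ with $n\ge1$ and $\gamma/(1-\gamma)<u_0\le1/(1-\gamma)$. Let $L_0$ mix $\mathbf 1$ and $0\mathbf 1$ so that $|L_0|=u_0$. Both sequences pay the bonus at every step, so $e_0=u_0+\bar\alpha\ge\Psi(u_0)$. In the chain with $n$ decision states, always continuing costs $\gamma^nu_0=v$.

The map $h$ is continuous and increasing, and sends $(0,B]$ into itself. We can therefore satisfy (7) with $e_n$ arbitrarily close to $h^{n-1}(e_0)$. By (8),
$$h^{n-1}(e_0)\ge\Psi(\gamma^{n-1}u_0)=\Psi(v/\gamma).$$
By Lemma 6, every run has limiting cost $\gamma g(e_n)$, which can thus be made at least $\Lambda(v)-\varepsilon$. ∎

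**Proof of Corollary 3.** Let $\rho<1$ and $u\le1$. With $z=\gamma^n$, the $n$th term in $\Psi(u)$ is $z^\kappa(u/z+\bar\alpha)$. It is at least $\bar\alpha u^\kappa$ if $z\ge u$, and at least $u^\kappa$ if $z<u$. Choosing $\gamma u<z\le u$ makes it at most $(1/\gamma+\bar\alpha)u^\kappa$. Since $g(w)=w$ for $w\le1$, the first claim follows.

If $\rho\ge1$, then $\Psi(u)=u+\bar\alpha\ge1$, and substitution gives the stated formula.

If $\rho>1$, let $L_0$ be direct with any small value $e_0$. Always continuing then fails at most once, with probability $e_0$. Since $h(e)>e$ on $(0,\bar\alpha)$ and $h(\bar\alpha)=\bar\alpha$, we have $h^n(e_0)\to\bar\alpha$. Long chains satisfying (7) therefore approach the cost $\gamma g(\bar\alpha)=\Lambda(0+)$. ∎

### 10.4 Proofs for Other Bonuses

**Proof of Theorem 3.** From (3), $G(0x)=\phi(x)+\gamma G(x)$. Hence $H(0x)-\gamma H(x)$ equals $\gamma\phi(x)$ for a state bonus and $\phi(0x)$ for an action bonus. This difference is positive for some $x$ and depends only on $x_1,\dots,x_T$. Zeroing the later entries cannot increase $H(x)$. It follows that $\rho_\phi>\gamma$, and that $H(0x)\le\rho_\phi H(x)$ for all $x$.

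*Upper bound.* Up to a term depending only on $s$, $Q_+^\pi(s,a)$ equals $\mathbb E_\pi[H(c_1,c_2,\dots)\mid s,a]$. Let $\pi$ be settled, and put $u(s)=\mathbb E_\pi[H(c_1,c_2,\dots)\mid s]$ and $\bar H=H(\mathbf 1)$. Every sequence satisfies
$$H(x_1,x_2,\dots)\le\bar Hx_1+\rho_\phi H(x_2,x_3,\dots).$$
Since $\pi$ uses only minimizing actions, $u\le P_\sigma(\bar Hc+\rho_\phi u)$ for every $\sigma$. Take $J_C(\sigma)\le v$, iterate $n$ times, and use $u\le\bar H$:
$$J_C(\pi)\le\mathbb E_\mu u\le\bar H\rho_\phi^n\big(\gamma^{-n}v/\rho_\phi+1\big).$$
If $\rho_\phi<1$, choosing $\gamma^{n+1}<v\le\gamma^n$ gives $O(v^\kappa)$. Otherwise $\kappa=0$ and the upper bound is trivial.

*Lower bound.* Let $x$ attain $\rho_\phi$, and put $r=\min(\rho_\phi,1)=\gamma^\kappa$. Let $L_i$ equal $x$ with probability $p_i$ and $\mathbf 0$ otherwise, where
$$p_0=1,\qquad p_i=\frac12\Big(1+\frac1{i+1}\Big)r^{i-1}\quad(i\ge1).$$
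Under the policy that always exits, $\Gamma_1=(p_0-p_1)H(x)$ and $\Gamma_{i+1}=(\rho_\phi p_i-p_{i+1})H(x)$. All of these are positive.

Always continuing costs $\gamma^n|L_0|$. By Lemma 6, the limiting cost is $\gamma p_n|L_0|\ge\frac\gamma2r^{n-1}|L_0|$. Taking the least $n\ge1$ with $\gamma^n|L_0|\le v$ gives $\Omega(v^\kappa)$. ∎

**Proof of Theorem 4(a).** Extend $\psi$ by a constant beyond $1$. We have $P_\pi V_+^\pi\ge P_\pi V_C^\pi\ge\gamma^{T-1}F^\pi$. A settled policy also satisfies $P_\pi V_+^\pi\le P_\sigma V_+^\pi$ for every $\sigma$. Therefore
$$V_+^\pi\le c+q(P_\sigma V_+^\pi),\qquad\text{where } q(w):=\gamma w+\alpha\psi(\gamma^{1-T}w). \tag{9}$$

Put $b=\gamma^T/2$ and
$$\Phi(y)=y+\frac{\bar\alpha}{b}\int_0^1\min\{y/u,\ b\}\,d\psi(u).$$
The function $\Phi$ is concave, $\Phi(y)-y$ is nondecreasing, and $y\le\Phi(y)\le(1+\epsilon)y\le2y$.

The expression $\min\{\gamma y/u,b\}-\gamma\min\{y/u,b\}$ is nonnegative, and equals $(1-\gamma)b$ when $u\le\gamma y/b$. Hence
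$$\Phi(\gamma y)-\gamma\Phi(y)\ge\alpha\psi(2\gamma^{1-T}y)\ge\alpha\psi\big(\gamma^{1-T}\Phi(y)\big).$$
In other words, $q(\Phi(y))\le\Phi(\gamma y)$.

Suppose $V_+^\pi\le\Phi(V_C^\sigma+t)$, which is true for $t=B$. By (9) and Jensen's inequality,
$$V_+^\pi\le c+q\big(\Phi(P_\sigma V_C^\sigma+t)\big)\le c+\Phi(\gamma P_\sigma V_C^\sigma+\gamma t)\le\Phi(V_C^\sigma+\gamma t).$$
Iterating sends $t$ to zero, so $V_+^\pi\le\Phi(V_C^\sigma)\le(1+\epsilon)V_C^\sigma$. ∎

**Proof of Theorem 4(b).** By Tonelli's theorem, $I=\psi(1)+\int_0^1\psi(u)u^{-2}du$. In particular, $I=\infty$ forces $\psi>0$ on $(0,1]$.

Let $L_i$ be a single immediate failure with probability $p_i$ and $\mathbf 0$ otherwise, where $p_0=1$, $p_1=\frac12$ and
$$p_{i+1}=\min\{p_i,\ \gamma p_i+\tfrac\alpha2\psi(p_i)\}\qquad(i\ge1).$$
Under the policy that always exits, $\Gamma_1=\gamma/2$ and $\Gamma_{i+1}=\gamma(\gamma p_i+\alpha\psi(p_i)-p_{i+1})>0$. By Lemma 6, every run has limiting cost $\gamma p_n$. Always continuing costs $\gamma^n$, and every policy has positive cost. It therefore suffices to show that $r_i=p_i/\gamma^i$ is unbounded.

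We have
$$\frac{r_{i+1}}{r_i}=\min\Big\{\frac1\gamma,\ 1+\frac{\alpha\psi(p_i)}{2\gamma p_i}\Big\}.$$
If $r_i$ were bounded, then $p_i\to0$ and $\sum_i\psi(p_i)/p_i<\infty$. But $p_{i+1}\ge\gamma p_i$ gives
$$\int_{p_{i+1}}^{p_i}\frac{\psi(u)}{u^2}\,du\le\Big(\frac1\gamma-1\Big)\frac{\psi(p_i)}{p_i}.$$
Summing over $i$ would give $I<\infty$, a contradiction. ∎

### 10.5 Proofs for the Remedies

**Proof of Proposition 1.** Let $Y\ge0$ be the value function of $\pi$ for the cost $1-R$. For every action $a$,
$$Y(s)=1-R(s,a)+\gamma P_aY(s)+A_R^\pi(s,a).$$
Multiplying the right side by $\rho/\gamma\ge1$ and iterating along $\sigma$ gives
$$\bar J_\gamma(\pi)\le\frac\rho\gamma\bar J_\rho(\sigma)+\mathbb E_\sigma\sum_{t\ge0}\frac{\rho^{t+1}}{\gamma}A_R^\pi(s_t,a_t).$$
Apply this to $\pi_k$ with weight $\beta_k$, add Corollary 2 with weight $\nu_k$, and sum over $k<N$. By Lemma 3,
$$\sum_{k<N}\Big[\beta_k\Big(\bar J_\gamma(\pi_k)-\frac\rho\gamma\bar J_\rho(\sigma)\Big)+\nu_k\big(J_+(\pi_k)-J_{C,\rho}(\sigma)\big)\Big]\le\frac{\rho\,(D_0+N\delta)}{\gamma(1-\rho)}\le N\eta\zeta .$$
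The weights sum to $N\eta$, so some difference with positive weight is at most $\zeta$.

It cannot be a cost difference, because $\nu_k>0$ implies $J_+(\pi_k)\ge d-\xi\ge d-\zeta>J_{C,\rho}(\sigma)+\zeta$. It is therefore a shortfall difference with $\beta_k>0$, and Lemma 1 gives $J_+(\pi_k)\le d+\xi$. ∎

**Proof of Proposition 2.** On a given trajectory, assign each time $j$ with a failure in $(j,j+T]$ to the first such failure. A failure at time $t$ receives exactly the times $t-\ell_t,\dots,t-1$. Hence
$$\sum_{t\ge0}\gamma^t\tilde c(s_t,\ell_t)=\sum_{t\ge0}\gamma^t\big(c_t+\alpha\max(c_{t+1},\dots,c_{t+T})\big).$$
Taking expectations gives $J_{\tilde c}=J_+$.

The cost $\tilde c$ is fixed and lies in $[0,(1-\gamma)B]$, so Lemmas 1 and 3 hold for its advantage $A_{\tilde c}$. We use two published facts, the first from Kakade & Langford (2002) and the second from Achiam et al. (2017, Lemma 3):
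$$J_{\tilde c}(\pi')-J_{\tilde c}(\pi)=\mathbb E_{\pi'}\sum_{t\ge0}\gamma^tA_{\tilde c}^\pi(s_t,a_t), \tag{10}$$
$$\|d^{\pi'}-d^\pi\|_1\le\frac{2\gamma}{1-\gamma}\,\mathbb E_{d^\pi}D_{TV}(\pi'\|\pi). \tag{11}$$

If $\beta_k=0$, the update tilts each action distribution toward smaller $A_{\tilde c}^{\pi_k}$. Then $\mathbb E_{a\sim\pi_{k+1}}A_{\tilde c}^{\pi_k}\le0$ at every state, and (10) shows that $J_+$ does not increase.

If $\beta_k>0$, then $J_+(\pi_k)\le d+\xi$. By (11) and the inequalities of Pinsker and Jensen,
$$J_+(\pi_{k+1})-J_+(\pi_k)\le\tfrac B2\|d^{\pi_{k+1}}-d^{\pi_k}\|_1\le\xi .$$

By induction, $J_+(\pi_k)\le d+2\xi$ for all $k$. Lemma 4 converts this into the stated bound on $J_C$.

For the reward guarantee, repeat the proof of Proposition 1 with $\rho=\gamma$ and $\zeta=\xi$, using (10) in place of Corollary 2 and $J_+(\sigma)$ in place of $J_{C,\rho}(\sigma)$. ∎
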